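\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[subsection]
\newtheorem{example}{Example}[subsection]
\numberwithin{equation}{subsection}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\lo}{\underline{\psi}}
\newcommand{\up}{\overline{\psi}}

\title[Order Restricted Parameters: A Short Unified Proof]{Improving Equivariant Estimators of Order Restricted Location/Scale Parameters: A Short Unified Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

Garg and Misra (2021) showed that a suitable truncation never increases the risk of an equivariant estimator of one of two ordered location or scale parameters, for a general bivariate density and a general convex loss. Their argument depends on the shape of the conditional risk function. We obtain the theorem by integrating a single pointwise inequality, with no analysis of that function. The same inequality covers both parameters in both models, and its equality case shows when the improvement is strict. Their companion monotonicity theorems are also proved directly, under fewer assumptions.

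\medskip
\noindent\textbf{Keywords:} Convex loss; Equivariant estimator; Inadmissibility; Order restriction; Truncation.

\section{\textbf{Introduction}}

Two location or scale parameters are often known in advance to satisfy $\theta_1\le\theta_2$. The mean heights of a cohort of children at two successive ages are one instance. An estimator that ignores the ordering can frequently be improved by truncating it at bounds computed from the data. The books of Robertson et al.\ (1988) and van Eeden (2006) describe the subject and its applications.

The truncation method comes from Stein (1964). Brewster and Zidek (1974) made it a general technique, in which the conditional risk is examined on each orbit of the group. Results of this kind for ordered parameters were found by Misra and Dhariyal (1995) in uniform models and by Vijayasree et al.\ (1995) in exponential models. Kubokawa and Saleh (1994) improved the best equivariant estimators in general families. Garg and Misra (2021), cited below as GM, treated an arbitrary equivariant estimator in a general bivariate model. Their main result is their Theorem 2.1.1, and their Theorems 2.2.1, 3.1.1 and 3.2.1 are its versions for the other three estimation problems.

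The hypothesis of that theorem says that a conditional mean of the derivative of the loss vanishes at a certain point. GM state, without further argument, that the conditional risk falls up to this point and rises after it. They then compare risks on three regions. Garg and Misra (2023) follow the same plan for simultaneous estimation. The shortest completion of this plan that we know shows in turn that the conditional risk is convex, that the given point minimizes it, and that it is therefore monotone on each side.

The proof given here needs none of these three statements, and no division into regions. At each sample point, the loss before truncation is at least the loss after truncation plus a term whose conditional mean is zero by hypothesis. Integration finishes the proof. Nothing is differentiated under an integral sign, and infinite risks need no separate treatment. The earlier proof was not long; the simplification is that its central step is no longer required.

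The inequality we use (Lemma 2.1) is an elementary property of convex functions, and we claim no novelty for it. It expresses the monotonicity, in one dimension, of the divergence of Bregman (1967). It is also close to the fact that clipping does not increase a convex loss which has a minimizer in the clipping interval (Steinwart and Christmann (2008), Lemma 2.23). In forecast evaluation, the principle that moving towards the optimal action lowers the expected loss is called order sensitivity (see Fissler and Ziegel (2019)). Our contribution is the direct passage from the hypothesis of GM to their conclusion. No result of the works just cited is used in the proofs.

Section 2 treats location parameters and Section 3 treats scale parameters. Section 4 contains closing comments. Theorems and corollaries carry the numbers of their counterparts in GM.

\section{\textbf{Dominating Estimators for Location Parameters}}

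Suppose that $\mathbf X=(X_1,X_2)$ has Lebesgue density $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\bt=(\theta_1,\theta_2)$ belongs to $\Theta_0=\{\bt\in\R^2:\theta_1\le\theta_2\}$. Put $D=X_2-X_1$ and $\lambda=\theta_2-\theta_1\ge0$. The location equivariant estimators of $\theta_i$, and their risks, are
\[
\delta_\psi(\mathbf X)=X_i-\psi(D),\qquad
R_i(\bt,\delta_\psi)=E_{\bt}\bigl[W(\delta_\psi(\mathbf X)-\theta_i)\bigr]\in[0,\infty].
\]
Functions that define estimators are taken to be measurable. Our only condition on the loss is the following.

\medskip
\noindent\textbf{(C):} $W$ is non-negative and convex.
\medskip

Here $W$ is finite on $\R$, and $W'$ denotes its right derivative, which is non-decreasing. The choice of $W'$ at the countably many corners of $W$ affects none of the integrals below. Convexity is condition (C2) of GM (see Remark 2.1.2). Their condition (C1), that $W$ is bowl-shaped with $W(0)=0$, will not be needed. The word ``between'' always allows equality.

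\begin{lemma}
Let $W$ be convex on an open interval containing $x$ and $z$, and let $y$ lie between $x$ and $z$. Then
\[
W(x)\ge W(y)+(x-y)W'(z).
\]
\end{lemma}

\begin{proof}
We have $W(x)-W(y)\ge(x-y)W'(y)\ge(x-y)W'(z)$. The first step is the tangent inequality at $y$. The second holds because $W'$ is non-decreasing and either $x\ge y\ge z$ or $x\le y\le z$.
\end{proof}

\subsection{\textbf{Estimating the Smaller Location Parameter $\theta_1$}}

Put $S=X_1-\theta_1$. The pair $(S,D-\lambda)$ has density $h(s,t)=f(s,s+t)$. Write $g(t)=\int h(s,t)\,ds$ and $f(s\,|\,t)=h(s,t)/g(t)$. Then
\begin{equation}\label{risk}
R_1(\bt,\delta_\psi)=\int\!\!\int W(s-\psi(t))\,f(s\,|\,t-\lambda)\,ds\;g(t-\lambda)\,dt.
\end{equation}
Throughout, we consider only pairs $(\lambda,t)$ for which the conditional density is defined, that is, $0<g(t-\lambda)<\infty$. For each $\lambda$, this excludes a set of values of $D$ of probability zero.

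\medskip
\noindent\textbf{(A1):} For each $\lambda\ge0$ and $t$, exactly one number $c=\psi_\lambda(t)$ satisfies
\begin{equation}\label{root}
\int W'(s-c)\,f(s\,|\,t-\lambda)\,ds=0.
\end{equation}

GM also require $f(\psi_\lambda(t)\,|\,t-\lambda)>0$, which we omit. In the main theorem, which follows, we allow the bounds to be attained or to be infinite.

\begin{theorem}
Assume (C) and (A1), and let $\lo(t)\le\psi_\lambda(t)\le\up(t)$ for all $\lambda\ge0$ and $t$. Given $\psi:\R\to\R$, put
\begin{equation}\label{trunc}
\psi^*(t)=\max\bigl\{\lo(t),\min\{\psi(t),\up(t)\}\bigr\}.
\end{equation}
Then $R_1(\bt,\delta_{\psi^*})\le R_1(\bt,\delta_\psi)$ for every $\bt\in\Theta_0$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and $t$, and write $a=\psi(t)$, $b=\psi^*(t)$, $m=\psi_\lambda(t)$. Since $b$ is the point nearest to $a$ in an interval containing $m$, it lies between $a$ and $m$. By Lemma 2.1, for every $s$,
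\begin{equation}\label{key}
W(s-a)\ \ge\ W(s-b)+(b-a)\,W'(s-m).
\end{equation}
Integrate against $f(s\,|\,t-\lambda)\,ds$. The last term contributes zero, by \eqref{root}. Integrating what remains against $g(t-\lambda)\,dt$ gives the result, by \eqref{risk}.
\end{proof}

The next theorem helps in finding the bounds. A ratio of two non-negative functions is regarded as a $[0,\infty]$-valued function on the set where they do not both vanish. In place of the integral lemma of GM, the proof uses the classical crossing argument for monotone likelihood ratios (see Lehmann and Romano (2005), Section 3.4).

\begin{theorem}
Assume (C) and (A1). Suppose that $h(s,t-\lambda)/h(s,t)$ is non-decreasing (non-increasing) in $s$, for all $\lambda\ge0$ and $t$. Then $\psi_\lambda(t)$ is non-decreasing (non-increasing) in $\lambda$, for each $t$.
\end{theorem}

\begin{proof}
Fix $t$ and take $\lambda_1<\lambda_2$ (in the second case, $\lambda_1>\lambda_2$). Put $p=f(\cdot\,|\,t-\lambda_1)$, $q=f(\cdot\,|\,t-\lambda_2)$, $m=\psi_{\lambda_1}(t)$ and $n=\psi_{\lambda_2}(t)$. In both cases $q/p$ is non-decreasing, and we must show that $m\le n$.

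As $p$ and $q$ both integrate to one, there is a point $s_0$ such that $q\le p$ almost everywhere to its left and $q\ge p$ almost everywhere to its right. If $n<m$, the monotonicity of $W'$ gives, for almost every $s$,
\[
W'(s-n)q(s)\ \ge\ W'(s-m)q(s)\ \ge\ W'(s-m)p(s)+W'(s_0-m)\{q(s)-p(s)\}.
\]
The two outer expressions have integral zero, and hence so does the middle one. Thus both $m$ and $n$ solve \eqref{root} at $\lambda_2$, contrary to (A1).
\end{proof}

Part (i) below, with $\lo=\inf_\lambda\psi_\lambda$ and $\up=\sup_\lambda\psi_\lambda$, is Corollary 2.1.1 of GM. Part (ii) adds the strict inequality that a claim of inadmissibility requires.

\begin{corollary}
In the setting of Theorem 2.1.1, let $\varphi(t)$ lie between $\psi(t)$ and $\psi^*(t)$ for every $t$, and let $\bt\in\Theta_0$.
\begin{enumerate}
\item[(i)] We have $R_1(\bt,\delta_\varphi)\le R_1(\bt,\delta_\psi)$.
\item[(ii)] The inequality is strict if $R_1(\bt,\delta_\varphi)<\infty$ and $P_{\bt}[\varphi(D)\ne\psi(D)]>0$.
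\end{enumerate}
\end{corollary}

\begin{proof}
The number $b=\varphi(t)$ again lies between $a=\psi(t)$ and $m=\psi_\lambda(t)$. So \eqref{key} holds, and integration gives (i).

Suppose that the conditions of (ii) hold and the risks are equal. The two inner integrals in \eqref{risk} are then finite and equal for $P_{\bt}$-almost every value $t$ of $D$. Choose such a $t$ with $a\ne b$. For this $t$, \eqref{key} is an equality for $f(\cdot\,|\,t-\lambda)$-almost every $s$.

If equality holds in Lemma 2.1 with $x\neq y$, then the tangent at $y$ has slope $W'(z)$ and meets the graph again at $x$. Hence $W$ is affine between $x$ and $y$, with slope $W'(z)$. With $c=(a+b)/2$, it follows that $W'(s-c)=W'(s-m)$ for $f(\cdot\,|\,t-\lambda)$-almost every $s$. So $c$ solves \eqref{root}. But $c\ne m$, which contradicts (A1).
\end{proof}

\begin{remark}
The proof of Theorem 2.1.1 does not use the uniqueness in (A1): any solution of \eqref{root} lying between the bounds will do. The idea behind \eqref{key} is that adding $c\,W'(s-m)$ to the loss $W(s-c)$ leaves its conditional mean unchanged, while placing a minimum at $c=m$ for every $s$ at once.
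\end{remark}

\begin{remark}
GM phrase (C2) as the almost everywhere monotonicity of $W'$. It is implicit that $W$ is an integral of $W'$, and the condition is then equivalent to convexity. Without this understanding the theorem would be false. To see this, let $S$ and $D-\lambda$ be independent standard normal variables, with distribution function $\Phi$, and let $W(u)=u^2+30\cdot\mathbf 1\{u<0\}$. Then $W'(u)=2u$ for $u\ne0$, so $\psi_\lambda\equiv0$. Truncating $\psi\equiv-2$ to $[-1,1]$ raises the risk from $5+30\Phi(-2)<5.7$ to $2+30\Phi(-1)>6.7$.
\end{remark}

\begin{example}
Let $\mathbf X$ be bivariate normal with mean $\bt$, known variances $\sigma_1^2,\sigma_2^2>0$ and known correlation $\rho\in(-1,1)$. Take $W(u)=|u|^r$ with $r\ge1$. Given $D=t$, the variable $S$ is normal with mean $\beta(t-\lambda)$, where
\[
\beta=\frac{\sigma_1(\rho\sigma_2-\sigma_1)}{\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2}.
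\]
The left side of \eqref{root} is strictly decreasing in $c$, and symmetry gives $\psi_\lambda(t)=\beta(t-\lambda)$. This lies in $[\beta t,\infty)$ if $\beta<0$, and in $(-\infty,\beta t]$ if $\beta>0$. By Corollary 2.1.1, the estimator $X_1$ is strictly improved at every $\bt\in\Theta_0$, by $X_1-\max\{0,\beta D\}$ in the first case and by $X_1-\min\{0,\beta D\}$ in the second. For $r=2$ these are the improvements in Example 2.1.1 of GM.
\end{example}

\subsection{\textbf{Estimating the Larger Location Parameter $\theta_2$}}

Now put $S=X_2-\theta_2$, so that $(S,D-\lambda)$ has density $h(s,t)=f(s-t,s)$. Define $g$ and $f(\cdot\,|\,\cdot)$ from this $h$, and let \textbf{(A2)} be the resulting form of (A1). The risk $R_2(\bt,\delta_\psi)$ is the right side of \eqref{risk}, and the proofs in Section 2.1 never use the formula for $h$. Thus Theorems 2.1.1 and 2.1.2 and Corollary 2.1.1 hold with $R_2$ and (A2) in place of $R_1$ and (A1). This gives Theorems 2.2.1 and 2.2.2 and Corollary 2.2.1 of GM.

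\section{\textbf{Dominating Estimators for Scale Parameters}}

Suppose now that $\mathbf X$ has density $(\theta_1\theta_2)^{-1}f(x_1/\theta_1,x_2/\theta_2)$ on $(0,\infty)^2$, and that $\Theta_0=\{\bt:0<\theta_1\le\theta_2\}$. Put $T=X_2/X_1$ and $\lambda=\theta_2/\theta_1\ge1$. The scale equivariant estimators of $\theta_i$, and their risks, are
\[
\delta_\psi(\mathbf X)=\psi(T)X_i,\qquad
R_i(\bt,\delta_\psi)=E_{\bt}\bigl[W(\delta_\psi(\mathbf X)/\theta_i)\bigr],
\]
where $\psi:(0,\infty)\to(0,\infty)$. In this section, (C) is imposed on $(0,\infty)$ and all integrals are over that interval.

\subsection{\textbf{Estimating the Smaller Scale Parameter $\theta_1$}}

Put $S=X_1/\theta_1$. The pair $(S,T/\lambda)$ has density $h(s,t)=sf(s,st)$. Define $g$ and $f(\cdot\,|\,\cdot)$ from $h$ as before, and consider only pairs $(\lambda,t)$ with $0<g(t/\lambda)<\infty$. Then
\begin{equation}\label{srisk}
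R_1(\bt,\delta_\psi)=\int\!\!\int W(\psi(t)s)\,f(s\,|\,t/\lambda)\,ds\;\lambda^{-1}g(t/\lambda)\,dt.
\end{equation}

\noindent\textbf{(A3):} For each $\lambda\ge1$ and $t$, exactly one positive number $c=\psi_\lambda(t)$ satisfies
\begin{equation}\label{sroot}
\int s\,W'(cs)\,f(s\,|\,t/\lambda)\,ds=0.
\end{equation}

\begin{theorem}
Assume (C) and (A3), and let $\lo(t)\le\psi_\lambda(t)\le\up(t)$ for all $\lambda\ge1$ and $t$. Given $\psi$, define $\psi^*$ by \eqref{trunc}. Then $R_1(\bt,\delta_{\psi^*})\le R_1(\bt,\delta_\psi)$ for every $\bt\in\Theta_0$.
\end{theorem}

\begin{proof}
Write $a=\psi(t)$, $b=\psi^*(t)$, $m=\psi_\lambda(t)$. For $s>0$, the number $bs$ lies between $as$ and $ms$, so Lemma 2.1 gives
\begin{equation}\label{skey}
W(as)\ \ge\ W(bs)+(a-b)\,s\,W'(ms).
\end{equation}
Integrate as in \eqref{srisk}. By \eqref{sroot}, the last term contributes zero to the inner integral.
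\end{proof}

\begin{theorem}
Assume (C) and (A3). Suppose that $h(s,t/\lambda)/h(s,t)$ is non-decreasing (non-increasing) in $s$, for all $\lambda\ge1$ and $t$. Then $\psi_\lambda(t)$ is non-increasing (non-decreasing) in $\lambda$, for each $t$.
\end{theorem}

\begin{proof}
First, $W'$ takes a positive value. Otherwise a solution $c$ of \eqref{sroot} would have $W'(cs)=0$ for $f(\cdot\,|\,t/\lambda)$-almost every $s$, and $2c$ would be another solution. So $W'$ is bounded below by a positive constant near infinity, and the integrability in \eqref{sroot} gives $\int sf(s\,|\,t/\lambda)\,ds<\infty$.

Fix $t$ and take $\lambda_1<\lambda_2$ (in the second case, $\lambda_1>\lambda_2$). Let $p$ and $q$ be the probability densities proportional to $sf(s\,|\,t/\lambda_1)$ and $sf(s\,|\,t/\lambda_2)$. Then $q/p$ is non-decreasing, and there is a crossing point $s_0>0$ as in Theorem 2.1.2. Put $m=\psi_{\lambda_1}(t)$ and $n=\psi_{\lambda_2}(t)$. If $n>m$, then for almost every $s$,
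\[
W'(ns)q(s)\ \ge\ W'(ms)q(s)\ \ge\ W'(ms)p(s)+W'(ms_0)\{q(s)-p(s)\}.
\]
The outer expressions have integral zero. So $m$ also solves \eqref{sroot} at $\lambda_2$, contrary to (A3). Hence $n\le m$.
\end{proof}

\begin{corollary}
In the setting of Theorem 3.1.1, let $\varphi(t)$ lie between $\psi(t)$ and $\psi^*(t)$ for every $t$. Then both conclusions of Corollary 2.1.1 hold, with $T$ in place of $D$.
\end{corollary}

\begin{proof}
Integrating \eqref{skey} with $b=\varphi(t)$ gives (i). Under the conditions of (ii), equal risks would give a value $t$ with $a\ne b$ for which \eqref{skey} is an equality for $f(\cdot\,|\,t/\lambda)$-almost every $s$. As in Corollary 2.1.1, $W'(cs)=W'(ms)$ for these $s$, where $c=(a+b)/2\ne m$. This contradicts (A3).
\end{proof}

\subsection{\textbf{Estimating the Larger Scale Parameter $\theta_2$}}

Put $S=X_2/\theta_2$, so that $(S,T/\lambda)$ has density $h(s,t)=st^{-2}f(s/t,s)$. Let \textbf{(A4)} be (A3) for this $h$. The risk $R_2(\bt,\delta_\psi)$ is the right side of \eqref{srisk}, and the proofs in Section 3.1 never use the formula for $h$. Its three results therefore hold with $R_2$ and (A4) in place of $R_1$ and (A3). Since
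\[
\frac{h(s,t/\lambda)}{h(s,t)}=\lambda^2\,\frac{f(s\lambda/t,s)}{f(s/t,s)},
\]
they give Theorems 3.2.1 and 3.2.2 and Corollary 3.2.1 of GM.

\section{\textbf{Concluding Remarks}}

All four truncation theorems of GM follow by integrating Lemma 2.1. The argument uses only a non-negative convex loss and a solution of \eqref{root} or \eqref{sroot} lying between the bounds. Uniqueness of that solution is used only for strict improvement and for monotonicity in $\lambda$. Convexity, on the other hand, is essential to the pointwise inequality. For non-convex bowl-shaped losses, which lie outside the theorems of GM, the conditional risk analysis of Brewster and Zidek (1974) remains the natural tool.

\end{document}
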